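# Dynamical Quarks and Dirac Spectra at Zero Temperature: A Solvable Random Matrix Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random matrix formula for the spectral mass dependence of the chiral condensate requires a Thouless energy far above the smallest Dirac eigenvalue. In a finite box this condition fails at low temperature. We determine what replaces the formula in a chiral unitary ensemble whose matrix elements are white noise in Euclidean time, with $N_f$ massless dynamical flavors and no axial anomaly. At zero temperature and for every even matrix size $N$, the resolvent follows from a determinant of integrals of Bessel functions. Its subsequent microscopic limit $N\to\infty$ follows from an explicit Fredholm determinant. We prove that the microscopic density vanishes as $x^{2N_f+1}\log(1/x)$, and that the normalized resolvent behaves as $1-N_f/\sqrt{2\zeta}$ at large rescaled mass $\zeta$. The last term coincides with the one-loop prediction of the effective theory.

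## 1. Introduction

Goldstone fields in a finite volume are usually treated by one of two methods. If the field is nearly rigid, one integrates exactly over its constant mode. If the mass term keeps it near the vacuum, one expands in loops. Toublan and Verbaarschot [1] apply both methods to the resolvent $\Sigma(z)$ of the QCD Dirac operator with $N_f$ massless flavors. The first gives the result of chiral Random Matrix Theory [2],

$$
\frac{\Sigma(z)}{\Sigma}=y\,[I_{N_f}(y)K_{N_f}(y)+I_{N_f+1}(y)K_{N_f-1}(y)],\qquad y=zV\Sigma , \tag{1}
$$

where $\Sigma$ is the chiral condensate and $V$ the four-volume. The second gives the Smilga–Stern slope of the spectral density [3]. Together they cover the low-lying spectrum because the smallest eigenvalue $\lambda_{\min}$ lies far below the Thouless energy $E_c$.

This ordering depends on the shape of the box. With pion decay constant $F$, spatial volume $L^3$ and a long time extent $\ell=1/T$, we have $\lambda_{\min}=\pi/(\Sigma L^3\ell)$ and $E_c=F^2/(\Sigma\ell^2)$. The two scales cross at $\ell\sim F^2L^3$, in Leutwyler's $\delta$-regime [4]. For $T\to0$ the domain of (1) is empty, and the loop expansion fails unless

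$$
\zeta=2F^2\Sigma L^6z
$$

is large. *What replaces (1) at zero temperature in a finite box?*

We answer this question for the simplest Random Matrix Theory with a time direction, which is defined in section 2. It has Dyson index 2, an even number $N$ of modes, any real number $N_f\ge0$ of massless flavors, and no axial anomaly. We let $T\to0$ first and $N\to\infty$ afterwards. The resolvent at finite $N$ is given in (19) and its microscopic limit $\Sigma_s(\zeta)$ in (24). For this function and its spectral density we prove

$$
\rho_s(x)\sim\frac{4\,(x/4)^{2N_f+1}}{\Gamma(N_f+1)^4}\log\frac1x\quad(x\to0),\qquad
\Sigma_s(\zeta)=1-\frac{N_f}{\sqrt{2\zeta}}+O(\zeta^{-1+\epsilon})\quad(\zeta\to\infty).
$$

These are theorems about the random operator. Its identification with the effective theory of [1] rests on the usual symmetry argument, and no proof depends on it.

Earlier work treats either the kinetic term perturbatively or the quenched theory. Damgaard and Fukaya [5] interpolated between the two domains of [1], with the nonconstant modes taken to one loop. For $N_f=0$ our operator describes a disordered wire with chiral symmetry. Its density of states was obtained from a Fokker–Planck equation in [6] and studied by supersymmetry in [7]. The closest result is that of Grabsch and Texier [8], who found the stationary law of the Riccati matrix and a Bessel determinant for the quenched density. There are also recent exact solutions of the multichannel Schrödinger equation with white noise [9]. We know of no earlier solution for the spectral density of a chiral wire with a fermion determinant in the measure. The new case is thus $N_f>0$, and $N_f=0$ serves as a check.

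The determinant is nonlocal in time and changes the stationary law found in [8]. We show that it acts as a spherical function of the zero-mass transfer matrix, and that time reversal moves this function onto the Riccati matrix. This use of reversibility is in the spirit of the Brownian Burke theorem [10]. Related matrix diffusions, and their transforms by spherical functions, are studied by Rider and Valkó [11] and by O'Connell [12].

The symmetries of the model are discussed in section 3 and used in section 4 to take the zero temperature limit. The resolvent is evaluated in section 5 and its microscopic limit in section 6. Section 7 treats small and large masses, and section 8 makes the comparison with the effective theory.

## 2. The Partition Function

Let $N=2n$, and let $B_t=\sum_aB^a_tT_a$ be a Brownian motion in the Hermitian $N\times N$ matrices. Here ${\rm Tr}\,T_aT_b=\delta_{ab}$, and the $B^a$ are independent standard Brownian motions. The white noise $\dot B$ plays the role of the Hamiltonian of a Weyl fermion in the box. Its transfer matrix solves the Stratonovich equation

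$$
dM_t=dB_t\circ M_t,\qquad M_0=1 .
$$

The Dirac operator on $[0,\ell]$ is

$$
D=\begin{pmatrix}0&id\\ id^\dagger&0\end{pmatrix},\qquad d=\partial_t-\dot B\equiv M\partial_tM^{-1}.
$$

The domain of $d$ consists of the functions $\psi$ with $M^{-1}\psi\in H^1$ and $\psi(0)=P\psi(\ell)$. The Polyakov loop $P$ is Haar distributed on $U(N)$ and independent of $B$. We define the fermion determinant by the standard transfer matrix expression

$$
\det D=|\det(1-PM_\ell)|^2/\det M_\ell .
$$

The partition function is $Z=E\,\det^{N_f}D$, where $E$ is the quenched average. Averages with the weight $\det^{N_f}D/Z$ are denoted by $\langle\cdots\rangle$.

### 2.1 The eigenvalues of the Dirac operator

The eigenvalues of $D$ are $\pm i\lambda_k$, where the $\lambda_k^2$ are the eigenvalues of $d^\dagger d$. We study the resolvent per unit time,

$$
G_\ell(z)=\frac1\ell\Big\langle\sum_k\frac{2z}{\lambda_k^2+z^2}\Big\rangle .
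$$

The spectral mass $z$ does not occur in the weight. We take $z>0$ unless stated otherwise.

Let $d_0$ be the operator $d$ with the boundary condition $\psi(0)=0$ instead. With $A=M^\dagger M$ and $\psi=M\chi_1$, the equation $d_0^\dagger d_0\psi=-z^2\psi$ becomes

$$
\dot\chi_1=zA^{-1}\chi_2,\qquad \dot\chi_2=zA\chi_1,\qquad \chi_1(0)=\chi_2(\ell)=0 .
$$

This system has continuous coefficients. For matrix solutions of the differential equations, $X=\chi_1\chi_2^{-1}$ and $Y=MXM^\dagger$ satisfy

$$
\dot X=z(A^{-1}-XAX),\qquad dY=dB\circ Y+Y\circ dB+z(1-Y^2)\,dt . \tag{2}
$$

Positive definite solutions exist for all times, since $\dot X\le zA^{-1}$ and $\partial_tX^{-1}\le zA$.

Denote by $Y^0$ the solution that starts at zero. By the Gelfand–Yaglom formula [13], $\det(1+z^2(d_0^\dagger d_0)^{-1})=\det\chi_2(\ell)$ for the solution with $\chi_1(0)=0$ and $\chi_2(0)=1$. Therefore

$$
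J_\ell(z)\equiv\log\det\big(1+z^2(d_0^\dagger d_0)^{-1}\big)=z\int_0^\ell{\rm Tr}\,Y^0_t\,dt . \tag{3}
$$

The forms $\|d\psi\|^2$ and $\|d_0\psi\|^2$ agree on the subspace $\psi(0)=\psi(\ell)=0$, which has codimension $N$ in both domains. By the minimax principle their eigenvalue counting functions differ by at most $N$. For every configuration and all $z,z_0>0$ we thus have

$$
\Big|\sum_k\log\frac{\lambda_k^2+z^2}{\lambda_k^2+z_0^2}-J_\ell(z)+J_\ell(z_0)\Big|\le2N\,|\log(z/z_0)| . \tag{4}
$$

We also need that (2) forgets its initial condition. By the comparison theorem for matrix Riccati equations [14], ordered solutions and subsolutions remain ordered. If $X\ge0$ is a solution and $c=\tanh^2zt$, then $cX$ is a subsolution, because

$$
z(A^{-1}-c^2XAX)-\partial_t(cX)=z(1-c)\,(A^{-1}-\sqrt c\,X)A(A^{-1}-\sqrt c\,X)\ge0 .
$$

Hence, for any initial value $Y_0\ge0$,

$$
\tanh^2(zt)\,Y_t\le Y^0_t\le Y_t . \tag{5}
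$$

## 3. Symmetries of the Transfer Matrix

### 3.1 Unitary invariance

Write $g\in Gl(N,\mathbb C)$ as a unitary matrix $U(g)$ times an upper triangular matrix with positive diagonal entries $r_i(g)$. Put $\delta_i=N+1-2i$, and define for $\gamma\in\mathbb R^N$

$$
\phi_\gamma(g)=\prod_ir_i(g)^{\gamma_i-\delta_i},\qquad
\Phi_\gamma(g)=\int_{U(N)}\phi_\gamma(gU)\,dU,\qquad
\Lambda_\gamma=\tfrac12(|\gamma|^2-|\delta|^2).
$$

The spherical function $\Phi_\gamma$ depends only on the singular values $e^{x_j}$ of $g$. It is given by the Gelfand–Naimark formula [15],

$$
\Phi_\gamma(g)=\frac{\Delta(\delta)}{\Delta(\gamma)}\,\frac{\det e^{\gamma_ix_j}}{\prod_{i<j}2\sinh(x_i-x_j)}, \tag{6}
$$

where $\Delta$ is the Vandermonde determinant.

Let $\Pi_k$ be the projector on the span of the first $k$ columns of $M_tg$. Itô's formula gives

$$
d\log(r_1\cdots r_k)={\rm Tr}\,\Pi_k\,dB+k(N-k)\,dt .
$$

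So the $\log r_i(M_tg)$ are independent Brownian motions with unit variance and drifts $\delta_i$ (compare [16]). It follows that $e^{-\Lambda_\gamma t}\phi_\gamma(M_tg)$ is a martingale. For $g=U$ unitary it is the density of a probability measure $Q_{\gamma,U}$, under which the drifts are $\gamma_i$.

Call a functional of the noise *invariant* if it is unchanged under $B\to UBU^{-1}$ for all constant unitary $U$. An example is ${\rm Tr}\,Y^0_t$. Since $\phi_\gamma(M_tU)=\phi_\gamma(U^{-1}M_tU)$, the law of an invariant functional under $Q_{\gamma,U}$ does not depend on $U$. We write $E_\gamma$ for its average.

The identity $\phi_\gamma(g'g)=\phi_\gamma(g'U(g))\,\phi_\gamma(g)$ has two consequences. First, under $Q_{\gamma,U}$ and given the past, the increments after time $t$ have the law $Q_{\gamma,U(M_tU)}$. Copies of an invariant functional on consecutive time intervals of equal length are therefore independent and identically distributed. Second, for an invariant functional $\mathcal O\ge0$ of the noise up to time $t$,

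$$
E[\Phi_\gamma(M_tg)\,\mathcal O]=e^{\Lambda_\gamma t}\,\Phi_\gamma(g)\,E_\gamma\mathcal O . \tag{7}
$$

### 3.2 Time reversal

The quenched stationary law of (2) is [8]

$$
\pi(dY)\propto e^{-S}\,{\det}^{-N}Y\,dY,\qquad S=\frac z2\,{\rm Tr}\,(Y+Y^{-1}),\qquad Y>0 .
$$

In fact the process is reversible with respect to $\pi$. To see this, let $\xi_a$ be the vector field $T_aY+YT_a$. These fields preserve $\det^{-N}Y\,dY$ and span the tangent space, and $\xi_aS=z\,{\rm Tr}\,T_a(Y-Y^{-1})$. The generator of (2) is therefore the symmetric elliptic operator $\frac12\sum_ae^S\xi_ae^{-S}\xi_a$. We have already seen that there is no explosion.

Take $Y_0$ with law $\pi$, independent of $B$. The noise can be recovered from the path of $Y$. If $\mathcal L_Y$ is the inverse of the map $H\mapsto HY+YH$, then (2) gives

$$
dM=\Big(\mathcal L_Y\circ dY+\frac z2(Y-Y^{-1})\,dt\Big)\circ M . \tag{8}
$$

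By the product rule, $\hat M=Y(M^\dagger)^{-1}$ satisfies the same equation with the opposite sign of the $dt$ term.

Reversing time also changes the relative sign of the two terms in (8). The transfer matrix belonging to the reversed path $\tilde Y_r=Y_{t-r}$ is thus $\tilde M_r=\hat M_{t-r}\hat M_t^{-1}$. In particular,

$$
\tilde M_t\tilde Y_0=(M_tY_0)^\dagger .
$$

For piecewise smooth paths this is an identity between solutions of ordinary differential equations. It passes to the diffusions $Y$ and $\tilde Y$ by polygonal (Wong–Zakai) approximation.

The paths $Y$ and $\tilde Y$ have the same law, and $\Phi_\gamma(g^\dagger)=\Phi_\gamma(g)$. Using (7) with $\mathcal O=1$ in the last step, we obtain

$$
E[\Phi_\gamma(M_tY_0)\,{\rm Tr}\,Y_t]=E[\Phi_\gamma(M_tY_0)\,{\rm Tr}\,Y_0]=e^{\Lambda_\gamma t}\int\Phi_\gamma(Y)\,{\rm Tr}\,Y\,\pi(dY). \tag{9}
$$

This identity is what makes the unquenched theory solvable.

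## 4. The Zero Temperature Limit

Define

$$
I_\gamma(z)=\int_{Y>0}\Phi_\gamma(Y)\,e^{-S}\,{\det}^{-N}Y\,dY,\qquad \Omega_\gamma(z)=-z\partial_z\log I_\gamma(z). \tag{10}
$$

With the normalized weight of this integral, the mean of $\frac z2{\rm Tr}(Y+Y^{-1})$ is $\Omega_\gamma$. The function $\Phi_\gamma$ is homogeneous of degree $\sum\gamma_i$, so a rescaling of $Y$ shows that the mean of $\frac z2{\rm Tr}(Y-Y^{-1})$ is $\sum\gamma_i$. The mean of $z\,{\rm Tr}\,Y$ is thus

$$
j_\gamma(z)=\Omega_\gamma(z)+\sum_i\gamma_i .
$$

Multiply the trace of (5) by $\Phi_\gamma(M_tY_0)$ and average. Applying (7) to the middle term and (9) to the outer terms gives

$$
\tanh^2(zt)\,j_\gamma\le z\,E_\gamma{\rm Tr}\,Y^0_t\le j_\gamma .
$$

It follows that $E_\gamma J_\ell/\ell\to j_\gamma$.

Restarting $Y^0$ from zero at the times $h,2h,\dots$ can only lower it. So $J_\ell$ is at least a sum of $\lfloor\ell/h\rfloor$ independent copies of $J_h$. By the law of large numbers, with $h$ arbitrarily large, the negative part of $J_\ell/\ell-j_\gamma$ tends to zero in probability. It is bounded, so it also tends to zero in mean. Since the means converge, we conclude that

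$$
E_\gamma|J_\ell/\ell-j_\gamma|\to0\qquad\text{for every }\gamma\in\mathbb R^N. \tag{11}
$$

We now include the fermion determinant. We have

$$
\det(1-PM)=\sum_{k=0}^N(-1)^k\,{\rm Tr}\,(\wedge^kP\,\wedge^kM).
$$

The representations $\wedge^k$ of $U(N)$ are irreducible and inequivalent. Hence $\sum_k{\rm Tr}(\wedge^kP\,C_k)$ vanishes for all $P$ only if all $C_k$ vanish. By homogeneity and compactness of the unit sphere,

$$
\int dP\,{\det}^{N_f}D\asymp\sum_k\frac{\|\wedge^kM_\ell\|^{2N_f}}{\det^{N_f}M_\ell}\asymp\sum_k\Phi_{\gamma^{(k)}}(M_\ell).
$$

Here $\asymp$ denotes two-sided bounds with positive constants depending only on $N$ and $N_f$, and

$$
\gamma^{(k)}=\delta+N_f(\underbrace{1,\dots,1}_{k},-1,\dots,-1).
$$

The second comparison follows by the same argument, because $\phi_{\gamma^{(k)}}(g)=\|ge_1\wedge\dots\wedge ge_k\|^{2N_f}|\det g|^{-N_f}$.

The growth rates of the terms in this sum satisfy

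$$
\Lambda_{\gamma^{(n)}}-\Lambda_{\gamma^{(k)}}=2N_f(k-n)^2 . \tag{12}
$$

By (7), every invariant $\mathcal O\ge0$ therefore obeys

$$
\langle\mathcal O\rangle\le C\sum_ke^{-2N_f(k-n)^2\ell}\,E_{\gamma^{(k)}}\mathcal O .
$$

Choose $\mathcal O=|J_\ell/\ell-j_{\gamma^{(n)}}|$. By (11) the term $k=n$ tends to zero and the other averages remain bounded. Thus $\langle\mathcal O\rangle\to0$. For $N_f=0$ all $\gamma^{(k)}$ coincide, and the conclusion is the same.

Together with (4) this shows that

$$
\frac1\ell\Big\langle\sum_k\log\frac{\lambda_k^2+z^2}{\lambda_k^2+z_0^2}\Big\rangle\to\Omega_{\gamma^{(n)}}(z)-\Omega_{\gamma^{(n)}}(z_0).
$$

The left side is concave in $z^2$ and the limit is differentiable, so the derivatives converge as well:

$$
G(z)\equiv\lim_{\ell\to\infty}G_\ell(z)=\partial_z\Omega_{\gamma^{(n)}}(z),\qquad
\{\gamma^{(n)}_i\}=\{\pm(N_f+2j-1)\}_{j=1}^n . \tag{13}
$$

Each massless flavor thus moves every zero-mass Lyapunov exponent $\delta_i$ one unit away from the origin.

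We recall a standard fact about Stieltjes functions, that is, functions $c+\int\nu(d\lambda)/(\lambda^2+z^2)$ of $z^2$ with $c\ge0$ and $\nu\ge0$. A finite pointwise limit of such functions is again of this form. The convergence then holds throughout ${\rm Re}\,z>0$, and the measures converge vaguely [17]. So (13) determines the limiting spectral density.

The same fact, applied to the $z^2$-derivative of $E_\gamma J_\ell/\ell$, gives for every $\gamma$

$$
\partial_z\Omega_\gamma(z)=\int\frac{2z}{\lambda^2+z^2}\,\nu_\gamma(d\lambda),\qquad\nu_\gamma\ge0 . \tag{14}
$$

The constant $c$ is absent because $\Omega_\gamma\sim Nz$ for large $z$, by Laplace's method. In section 7 we will need (14) for other values of $\gamma$ than the physical one.

## 5. The Resolvent at Finite $N$

The integral (10) belongs to a family of matrix Bessel functions studied in [12, sections 5 and 10]. We claim no novelty for its evaluation, but we derive the two forms that we need.

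In terms of the eigenvalues $e^{x_i}$ of $Y$, the measure $\det^{-N}Y\,dY$ is proportional to $\prod_{i<j}\sinh^2\frac{x_i-x_j}2\,dx$. With (6), and up to factors that depend only on $N$,

$$
I_\gamma\propto\frac1{\Delta(\gamma)}\int\prod_idx_i\,e^{\gamma_ix_i-z\cosh x_i}\prod_{i<j}\tanh\frac{x_i-x_j}2 .
$$

By Schur's identity [18] the last product is the Pfaffian of $\tanh\frac{x_i-x_j}2$. Integrating term by term,

$$
I_\gamma\propto\frac{{\rm Pf}\,\mathcal A(\gamma_i,\gamma_j)}{\Delta(\gamma)},\qquad
\mathcal A(a,b)=\iint e^{ax+by-z\cosh x-z\cosh y}\tanh\frac{x-y}2\,dx\,dy . \tag{15}
$$

From now on a prime denotes the derivative with respect to $u=\log z$. The Bessel equation then reads $K_a''=(z^2+a^2)K_a$. Since

$$
\tanh\frac{x-y}2=\frac{\sinh x-\sinh y}{\cosh x+\cosh y},
$$

an integration by parts gives $\mathcal A'=-4(a-b)K_aK_b$. Therefore

$$
\mathcal A(a,b)=4(a-b)\int_z^\infty K_a(t)K_b(t)\,\frac{dt}t=4\,\frac{K_aK_b'-K_a'K_b}{a+b}. \tag{16}
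$$

In the second form of (16) we use Sundquist's identity [19],

$$
{\rm Pf}\,\frac{f_ig_j-g_if_j}{\gamma_i+\gamma_j}=\pm\frac{\det[\gamma_i^{2k}f_i,\ \gamma_i^{2k}g_i]_{0\le k<n}}{\prod_{i<j}(\gamma_i+\gamma_j)} .
$$

Both sides alternate under permutations of the indices. It is thus enough to compare the coefficients of $f_1\cdots f_ng_{n+1}\cdots g_N$, and these agree by Cauchy's determinant formula.

For $f_i=K_{\gamma_i}$ and $g_i=K'_{\gamma_i}$, the Bessel equation and column operations turn the numerator into the Wronskian $W$ with respect to $u$. Thus

$$
I_\gamma\propto\frac{W(K_{\gamma_1},\dots,K_{\gamma_N})}{\Delta(\gamma_1^2,\dots,\gamma_N^2)}, \tag{17}
$$

with coinciding arguments understood as limits. In particular, $\Omega_\gamma$ depends only on the $|\gamma_i|$.

For the physical values $\gamma=(\pm a_j)$ we use the first form of (16). Take sums and differences of the rows belonging to $a_j$ and $-a_j$, and likewise of the columns. Because $K_{-a}=K_a$, both diagonal blocks vanish, and an off-diagonal block has the entries

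$$
16a_i\int_z^\infty K_{a_i}K_{a_j}\,\frac{dt}t . \tag{18}
$$

The Pfaffian is proportional to the determinant of this block. With (13) we have proved the following.

**Result 1.** *For even $N$, real $N_f\ge0$ and ${\rm Re}\,z>0$, the zero temperature limit of the resolvent exists and is*

$$
G(z)=-\partial_z\,z\partial_z\log\det_{1\le i,j\le N/2}\left[\int_z^\infty K_{N_f+2i-1}(t)\,K_{N_f+2j-1}(t)\,\frac{dt}t\right]. \tag{19}
$$

For $N=2$ and $N_f=0$ the integral equals $\frac12(K_1^2-K_0^2)$, in agreement with the quenched determinant of [8].

## 6. The Microscopic Limit

To take $N\to\infty$ we rewrite (17) as a Fredholm determinant. Let $\mathcal C$ be the counterclockwise boundary of the half-strip ${\rm Re}\,b>\frac14$, $|{\rm Im}\,b|<\frac14$, and put

$$
\mathcal F[r]=\sum_{k\ge0}\frac1{k!}\int_{\mathcal C^k}\prod_{i=1}^k\frac{r(b_i)\,db_i}{4\pi i\,b_i}\prod_{i<j}\Big(\frac{b_i-b_j}{b_i+b_j}\Big)^2 .
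$$

This is the Fredholm series of the kernel $r(b)/[2\pi i(b+b')]$. On $\mathcal C$ we have $|b-b'|\le|b+b'|$, so the series converges absolutely whenever $r$ is integrable.

For $\mathbf a=(a_1,\dots,a_m)$ with $a_j\ge\frac12$, define

$$
R_{\mathbf a}(b)=\frac{\Gamma(1-b)}{\Gamma(1+b)}\prod_j\frac{a_j+b}{a_j-b},\qquad
\tau_{\mathbf a}(z)=\mathcal F[R_{\mathbf a}(b)(z/2)^{2b}] .
$$

We claim that, if $1,a_1,\dots,a_m$ are rationally independent,

$$
W_{\mathbf a}\equiv W(K_{a_1},\dots,K_{a_m})={\rm const}\cdot z^{-\sum a_j}\,e^{z^2/8}\,\tau_{\mathbf a}(z). \tag{20}
$$

Under this assumption all poles $\alpha$ of $R_{\mathbf a}$ are simple, and

$$
\tau_{\mathbf a}=\sum_{\mathcal S}\prod_{\alpha\in\mathcal S}c_\alpha z^{2\alpha}\prod_{\alpha<\alpha'\in\mathcal S}\Big(\frac{\alpha-\alpha'}{\alpha+\alpha'}\Big)^2,\qquad
c_\alpha=\frac{{\rm Res}_\alpha R_{\mathbf a}}{2\alpha\,4^{\alpha}} , \tag{21}
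$$

where $\mathcal S$ runs over the finite sets of poles.

This is Hirota's multisoliton sum, and we use the standard formula for its wave functions [20]. Let $\tau^{(c)}$ be the sum (21) with $c_\alpha$ replaced by $c_\alpha(c-\alpha)/(c+\alpha)$. Then $f_c=z^c\tau^{(c)}/\tau_{\mathbf a}$ solves

$$
f''=\big(c^2-2(\log\tau_{\mathbf a})''\big)f . \tag{22}
$$

This identity for finitely many solitons extends to (21), because the series converges absolutely with all its derivatives.

We prove (20) by induction on $m$. By analyticity it suffices to consider small $z$.

For $m=0$ the poles are the positive integers, and $c_\alpha=(-1/4)^\alpha/(2\,\alpha!^2)$. The sets $\mathcal S$ are the strict partitions $\kappa$. Schur's formula [18] for the strict partitions of $k$, with $l(\kappa)$ the number of parts, is

$$
\sum_\kappa\frac{2^{-l(\kappa)}}{\prod_i\kappa_i!^2}\prod_{i<j}\Big(\frac{\kappa_i-\kappa_j}{\kappa_i+\kappa_j}\Big)^2=\frac{2^{-k}}{k!}.
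$$

It gives $\tau_\emptyset=e^{-z^2/8}$, as required.

Now add a parameter $c$. By Crum's theorem [21], the map $h\mapsto W(K_{a_1},\dots,K_{a_m},h)/W_{\mathbf a}$ sends solutions of the Bessel equation of order $c$ to solutions of

$$
f''=\big(c^2+z^2-2(\log W_{\mathbf a})''\big)f .
$$

By the induction hypothesis this equation is (22). We have

$$
K_c\propto h_{-c}-4^{-c}\,\frac{\Gamma(1-c)}{\Gamma(1+c)}\,h_c ,
$$

where $h_{\pm c}=z^{\pm c}(1+O(z^2))$ is a multiple of $I_{\pm c}$.

The image of $h_{\pm c}$ is $z^{\pm c}$ times a convergent power series in $z^2$ and the $z^{2a_j}$, with constant term $\prod_j(a_j\pm c)$. By rational independence, a solution of this form is determined by its constant term. The image is therefore $\prod_j(a_j\pm c)\,f_{\pm c}$, and

$$
z^c\,\tau_{\mathbf a}\,\frac{W_{\mathbf a,c}}{W_{\mathbf a}}\propto\tau^{(-c)}-R_{\mathbf a}(c)\,(z/2)^{2c}\,\tau^{(c)} .
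$$

The two terms on the right are exactly the terms of $\tau_{\mathbf a,c}$ with $c\notin\mathcal S$ and with $c\in\mathcal S$. This proves (20).

Take $m=N$. By (17) and (20),

$$
\tau_{\mathbf a}'=-\Big(\Omega_{\mathbf a}-\sum_ja_j+\frac{z^2}4\Big)\tau_{\mathbf a},
$$

and by continuity this holds for all $a_j\ge\frac12$. The contour integral shows that $\tau_{\mathbf a}\to1$ and $\tau_{\mathbf a}'\to0$ for $z\to0$. With (14) we obtain

$$
\omega_{\mathbf a}\equiv\Omega_{\mathbf a}-\sum_ja_j=-\frac{z^2}4-(\log\tau_{\mathbf a})'=\int\log\Big(1+\frac{z^2}{\lambda^2}\Big)\nu_{\mathbf a}(d\lambda). \tag{23}
$$

In particular, $\tau_{\mathbf a}$ has no zeros in ${\rm Re}\,z>0$.

In the physical case each of the values $p,p+2,\dots,p+2n-2$, with $p=N_f+1$, occurs twice. We have

$$
\prod_{j=0}^{n-1}\frac{p+2j+b}{p+2j-b}=\frac{\Gamma(\frac{p-b}2)}{\Gamma(\frac{p+b}2)}\cdot\frac{\Gamma(n+\frac{p+b}2)}{\Gamma(n+\frac{p-b}2)} .
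$$

For fixed $b$ the last ratio is asymptotic to $n^b$. On $\mathcal C$, with $\eta={\rm Re}\,b$, it is bounded by $C(n+p+|b|)^\eta$, as one sees by extracting $\lfloor\eta\rfloor$ linear factors. The $n$-independent factors of $R_{\mathbf a}$ together are bounded by $C^\eta\eta^{-4\eta}$, by the reflection formula and Stirling's formula.

For $z=\zeta/N$ with $\zeta$ and $\arg\zeta$ bounded, the function $R_{\mathbf a}(b)(z/2)^{2b}$ is thus bounded by $C^\eta\eta^{-2\eta}$, uniformly in $N$. Dominated convergence applies to the whole series. The limit tends to 1 for $\zeta\to0$, so by Hurwitz's theorem it has no zeros in ${\rm Re}\,\zeta>0$.

**Result 2.** *For fixed real $N_f\ge0$, and $N\to\infty$ through even values, the zero temperature resolvent $G(\zeta/N)/N$ converges locally uniformly in ${\rm Re}\,\zeta>0$ to*

$$
\Sigma_s(\zeta)=-\partial_\zeta\,\zeta\partial_\zeta\log\tau(\zeta),\qquad
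\tau(\zeta)=\mathcal F\left[\frac{\Gamma(1-b)}{\Gamma(1+b)}\,\frac{\Gamma(\frac{N_f+1-b}2)^2}{\Gamma(\frac{N_f+1+b}2)^2}\,\Big(\frac\zeta4\Big)^{2b}\right]. \tag{24}
$$

This is the zero temperature counterpart of (1).

The function $\tau$ is entire in $\log\zeta$. A zero at $\zeta=ix$, with $x>0$, would give $\Sigma_s$ a double pole. That is impossible, because $\Sigma_s/\zeta$ is a Stieltjes function of $\zeta^2$. The microscopic spectral density

$$
\rho_s(x)=\frac1\pi\,{\rm Re}\,\Sigma_s(ix)=-\frac1\pi\,\partial_x\,x\partial_x\arg\tau(ix) \tag{25}
$$

is therefore real analytic for $x>0$.

## 7. Scales in the Dirac Spectrum

At zero temperature the two scales $\lambda_{\min}$ and $E_c$ are replaced by the single scale $\zeta\sim1$. We discuss the domains below and above it.

### 7.1 Small eigenvalues

For $N_f>0$ the first pole in (24) is the simple pole at $b=1$. Its residue gives $\tau=1-\zeta^2/(8N_f^2)+o(\zeta^2)$, and this expansion may be differentiated. Hence $\Sigma_s(\zeta)\sim\zeta/(2N_f^2)$.

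In the series for ${\rm Im}\,\tau(ix)$, the factor $\prod_j\zeta^{2b_j}$ is replaced by $\prod_jx^{2b_j}$ times

$$
\sin\Big(\pi\sum_jb_j\Big)=\sum_j\sin(\pi b_j)\,\exp\Big(i\pi\sum_{l<j}b_l-i\pi\sum_{l>j}b_l\Big).
$$

Since $\Gamma(1-b)\sin\pi b=\pi/\Gamma(b)$, the first pole of the $j$-th term in the variable $b_j$ is the double pole at $p=N_f+1$.

For $k\ge2$, move the vertical part of the $b_j$ contour to ${\rm Re}\,b_j=p-\frac18$. Each other variable contributes $O(x^{1/2})$, so these terms sum to $O(x^{2p+1/4})$. Taking the residue at $p$ in the term $k=1$ gives

$$
{\rm Im}\,\tau(ix)=\frac{4\pi}{p^2\,\Gamma(p)^4}\Big(\frac x4\Big)^{2p}(\log x+{\rm const})+O(x^{2p+1/4}).
$$

We also have ${\rm Re}\,\tau(ix)=1+O(x^{1/2})$. Both error bounds remain valid after applying $x\partial_x$ any fixed number of times. Substitution in (25) gives the following.

**Result 3.** *For real $N_f\ge0$ and $x\to0$,*

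$$
\rho_s(x)=\frac4{\Gamma(N_f+1)^4}\Big(\frac x4\Big)^{2N_f+1}\Big(\log\frac1x+O(1)\Big). \tag{26}
$$

*For $N_f>0$ we also have $\Sigma_s(\zeta)\sim\zeta/(2N_f^2)$ as $\zeta\to0^+$.*

The power in (26) is that of ordinary chiral Random Matrix Theory. The logarithm is absent there. It was known for quenched wires [6], and we see that it persists for every number of flavors.

### 7.2 Large spectral mass

The series (24) is not convenient at large $\zeta$. Instead we deform the parameters to a point where the Wronskian is elementary. For $a_j=j-\frac12$, the function $K_{a_j}$ is $z^{-1/2}e^{-z}$ times a polynomial of degree $j-1$ in $1/z$. Then $W_{\mathbf a}\propto z^{-N^2/2}e^{-Nz}$, and

$$
\omega_{\mathbf a}=Nz=\zeta . \tag{27}
$$

We first estimate the dependence on one parameter. Let the $a_j\ge\frac12$ be distinct, and put $v=z^2+2\omega'$. From the integral in (23),

$$
0\le\omega'\le2\omega,\qquad|\omega^{(k)}|\le C_k\,\omega,\qquad0\le v'\le2v . \tag{28}
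$$

Fix one of the parameters, $a$, and let $\hat W$ be the Wronskian with $K_a$ omitted. The full Wronskian has no zeros, by (17). By the Darboux–Crum formulas [21], $f=\hat W/W_{\mathbf a}$ solves $f''=(v+a^2)f$. For $z\to0$ it behaves as a nonzero multiple of $z^a$. Since $v>0$, it is monotonic and never vanishes.

Thus $w=f'/f$ is positive and regular. With $q=\sqrt{v+a^2}$ it satisfies

$$
w=\Omega_{\mathbf a}+(\log\hat W)',\qquad w'=q^2-w^2=w^2-a^2-\hat v , \tag{29}
$$

where $\hat v=z^2-2(\log\hat W)''$ does not depend on $a$.

We have $(q-w)'=q'-(q+w)(q-w)$, and $q-w\to0$ for $u\to-\infty$. Therefore

$$
(q-w)(u)=\int_{-\infty}^uq'(r)\exp\Big(-\int_r^u(q+w)\Big)dr .
$$

By (28), $0\le q'\le q\cdot v/q^2$, and $v/q^2$ is increasing. This gives

$$
0\le q-w\le v/q^2 . \tag{30}
$$

In particular $w$ is increasing and $w\ge a$.

Next subtract the last equation in (29) for two nearby values of $a$. The difference of the two functions $w$ obeys a linear equation. Its homogeneous solution is excluded because $z-1\le w=O(z)$ at large $z$. Letting the two values coincide, we find

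$$
\partial_a\Omega_{\mathbf a}=\partial_aw=2a\int_0^\infty\exp\Big(-2\int_u^{u+t}w\Big)dt .
$$

Since $w$ is increasing, this lies between $0$ and $a/w\le1$. For a lower bound use

$$
w(u+t)\le q(u+t)\le q+\frac{v\,(e^{2t}-1)}{2q}
$$

together with $e^{-y}\ge1-y$. For $q>1$ the result is $\partial_a\Omega_{\mathbf a}\ge a/q-av/[2q^3(q-1)]$. Combining the two bounds with (30),

$$
\Big|\partial_a\Omega_{\mathbf a}-\frac a{\sqrt{v+a^2}}\Big|\le\frac{2av}{(v+a^2)^2}\qquad(a\ge2). \tag{31}
$$

Now let $\mathbf a(\theta)$ consist of two arithmetic progressions of length $n$ and step 2, starting at

$$
\tfrac12+\theta\,(N_f+\tfrac12)\qquad\text{and}\qquad\tfrac32+\theta\,(N_f-\tfrac12).
$$

At $\theta=0$ we have (27), and $\theta=1$ is the physical case. For $0\le\theta<1$ all parameters are distinct. The constants below do not depend on $N$ or $\theta$.

The errors in (31) sum to $O(1)$, uniformly in $v$, and at most two parameters are smaller than 2. The function $1-a/\sqrt{v+a^2}$ decreases from 1 to 0. Its integral over $a>0$ is $\sqrt v$, and its integral over $a>N$ is at most $v/2N$. Its sum over either progression is therefore at most $\frac12\sqrt v+1$, and equals $\frac12\sqrt v+O(1+v/N)$. We conclude that

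$$
|\partial_\theta\omega|\le C(1+\sqrt v),\qquad\partial_\theta\omega=-N_f\sqrt v+O(1+v/N). \tag{32}
$$

Let $N\ge4$ and $1\le\zeta\le N$. Then $v\le1+4\omega$, so the first bound gives $|\partial_\theta\sqrt{1+\omega}|\le C$. By (27), $\omega=\zeta+O(\sqrt\zeta)$ for all $\theta$. Consequently $v/N=O(1)$ and $\omega^{(k)}=O(\zeta)$.

To differentiate such estimates we use the Landau–Kolmogorov inequality on $u$-intervals of length one,

$$
\|g'\|_\infty\le C_k\big(\|g\|_\infty+\|g\|_\infty^{1-1/k}\|g^{(k)}\|_\infty^{1/k}\big).
$$

Applied to $g=\omega-\zeta$ with $k$ large, it gives $\omega'=\zeta+O(\zeta^{1/2+\epsilon})$. Hence $\sqrt v=\sqrt{2\zeta}+O(\zeta^\epsilon)$. Integrating the second relation in (32) over $\theta$, we find in the physical case

$$
\omega=\zeta-N_f\sqrt{2\zeta}+O(\zeta^\epsilon).
$$

Apply the inequality once more, now to the remainder, and use $G/N=\omega'/\zeta$.

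**Result 4.** *For real $N_f\ge0$ and every $\epsilon>0$,*

$$
\frac1N\,G\Big(\frac\zeta N\Big)=1-\frac{N_f}{\sqrt{2\zeta}}+O(\zeta^{-1+\epsilon}), \tag{33}
$$

*uniformly in even $N\ge4$ and real $1\le\zeta\le N$. The same formula holds for $\Sigma_s(\zeta)$ for all real $\zeta\ge1$.*

## 8. Comparison with the Effective Low-Energy Theory

This section is a physical consistency check and is not part of the proofs. For spatially constant fields, the effective Lagrangian of [1, section 4] is

$$
\frac{F^2L^3}4\,{\rm Str}\,\partial_tU\partial_tU^{-1}-\frac{\Sigma L^3}2\,{\rm Str}\,\mathcal M(U+U^{-1}),
$$

where $\mathcal M$ is the mass matrix. Like our model, it has no anomaly term.

The massless sea sector is a rotor on $U(N_f)$, whose energies are the quadratic Casimir eigenvalues divided by $F^2L^3$ (compare [4]). The flavor singlets $\det^kU$ have energy $N_fk^2/F^2L^3$. Matching these levels to (12) shows that our unit of time is $2F^2L^3$. The leading term of (33) gives $N=\Sigma L^3$. Thus

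$$
\frac{\Sigma(z)}\Sigma=\Sigma_s(\zeta),\qquad\zeta=2F^2\Sigma L^6z .
$$

No free parameter is left, and two further predictions can be tested.

At small $z$, give one sea quark the mass $z$ and use second order perturbation theory, as in the Leutwyler–Smilga sum rules [22]. The perturbation is $-z\Sigma L^3\,{\rm Re}\,U_{11}$. The mean of $({\rm Re}\,U_{11})^2$ is $1/2N_f$, and the excitation energy is $N_f/F^2L^3$. This yields

$$
\frac{\Sigma(z)}\Sigma\simeq\frac{z\Sigma F^2L^6}{N_f^2}=\frac\zeta{2N_f^2},
$$

in agreement with Result 3.

At large $z$, the only loop that is not cancelled by the ghosts contains the $N_f$ mesons made of one spectral quark and one sea quark. Their squared mass is $z\Sigma/F^2$, so that

$$
\frac{\Sigma(z)}\Sigma\simeq1-\frac{N_f}{F^2L^3}\int\frac{dk}{2\pi}\,\frac1{k^2+z\Sigma/F^2}=1-\frac{N_f}{\sqrt{2\zeta}} ,
$$

in agreement with Result 4. In four dimensions the same diagram gives the part of the Smilga–Stern slope that is linear in $N_f$. Here its one-dimensional value has been obtained from the Dirac operator itself, with an error bound, and without ghosts or replicas.

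## 9. Conclusions

We have calculated the zero temperature Dirac spectrum of a time-dependent chiral unitary ensemble with massless dynamical quarks. The fermion determinant shifts the zero-mass Lyapunov exponents by $N_f$, and time reversal of the Riccati equation then gives the resolvent for every even $N$. Its microscopic limit (24) takes the place of (1) when the Thouless energy has dropped below the smallest eigenvalue. It joins a hard edge with a logarithmic enhancement to the one-loop behavior expected from the effective theory.

The model has no axial anomaly, so its Goldstone manifold contains the flavor singlet. The anomaly would have to be included for a quantitative comparison with three-color QCD. Massive sea quarks, the other two Dyson indices, and the crossover between (1) and (24) at $T\sim1/F^2L^3$ have not been treated.
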